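# Sharp Limits on the Turning Radius and the Time of a Tight Surface Scan by a Nonholonomic Robot

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper is concerned with a constant-speed robot, such as a fixed-wing aircraft or a torpedo-shaped underwater vehicle, that has to view every part of a 3D structure from a prescribed distance. Inspection of chimneys, tanks and hulls is a typical mission. The turning radius of the vehicle may well exceed the width of the structure, and we ask how much this slows down the work.

Coverage path planning is surveyed in [3]. For a vehicle that turns freely, covering a region with a footprint of radius $\varepsilon$ takes a path of length of order $1/\varepsilon$; see, e.g., [4]. The cost of bounded curvature is best understood for tours through many points of a full-dimensional region [5, 6]. There the value of the turning radius affects the constants but not the order of growth. Curvature-constrained shortest paths on surfaces are studied in [7], without a coverage objective.

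The closest work is that of Matveev, Ovchinnikov and Savkin [1, 2]. Their robot senses only the vertical direction, its altitude $h$, and its horizontal distance $d$ to an unknown body. A reactive law makes it climb slowly around the body with $d\to d_0$, provided, among other things, that its turning radius $R$ is below an explicit bound $R_h$. Since $R\le R_h$ is necessary for horizontal circumnavigation, the law is described in [1] as solving the problem in nearly all solvable cases. Related work treats tunnels [8] and moving level surfaces [9]. We know of no earlier bounds on the scan time for $R>R_h$.

Our aim is to find how far this condition can be relaxed and at what cost. Every point of the surface is to be viewed, with preciseness $\varepsilon$, from a distance $d_0\pm\delta$. We identify a second explicit radius $R_*\ge R_h$, which is set by the least absolute normal curvatures of the equidistant surface. For a smooth convex body in free space and $\varepsilon^2\le\delta\to0$, the least scan time has the following orders.

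| Vertical speed | $R<R_h$ | $R_h<R<R_*$ | $R>R_*$ |
|---|---|---|---|
| at most $\sqrt\delta$ | $1/\varepsilon$ | $1/(\varepsilon\sqrt\delta)$ | $1/(\varepsilon\sqrt\delta)$ |
| unrestricted | $1/\varepsilon$ | $1/\varepsilon$ | $1/(\varepsilon\sqrt\delta)$ |

Thus the condition of [1] is the exact threshold for slowly climbing scans. For general scans it can be relaxed up to $R_*$, and no further, without a loss in the order of the time. The ratio $R_*/R_h$ can be arbitrarily large or infinite.

The lower bounds need no convexity and hold even for a robot with a perfect map. For $R>R_*$ and $\varepsilon^2\ll\delta$, we find the exact asymptotics of the number of passes along the surface, assuming there is room to turn. We also give a reactive law, with the sensors of [1], a timer and one stored bit, that scans any smooth body with convex horizontal slices in time $O(1/(\varepsilon\sqrt\delta))$ for *every* $R$. Beyond $R_*$, a map can therefore improve on this law by at most a constant factor.

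Measurements are assumed exact. Our scan in time $O(1/\varepsilon)$ for $R_h<R<R_*$ uses a map, which for a convex body can be acquired with the same sensors. We do not know whether a reactive law can match it in general. We also do not determine the exact orders at the thresholds themselves.

Several ideas come from elsewhere. The geometric notation is that of [1], and motion along the direction of least curvature appears in [8]. Square roots of a tolerance divided by a curvature are familiar from polygonal approximation [10] and curvature-adapted machining [11]. Integrals of a local measure of maneuverability bound tour lengths in [6]. Steering the center of the turning circle is a standard device; see, e.g., [12].

Section 2 states the problem, and Section 3 proves the lower bounds. Section 4 shows that they are sharp. The reactive law is treated in Section 5, and Section 6 gives examples.

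## 2 Description of the Robot and Setup of the Scan Problem

We use the model of [1], with the unit of time chosen so that the speed is 1:
$$\dot r=\imath,\qquad \dot\imath=u,\qquad \langle u;\imath\rangle=0,\qquad \|u\|\le 1/R. \tag{2.1}$$
Here $r\in\mathbb R^3$ is the position, $\imath$ is the unit heading, and $u$ is a measurable control. A solution is called a *motion*, and $(r,\imath)$ is its *state*.

The altitude is $h(r)=\langle r;\vec h\rangle$, where $\vec h$ is the vertical unit vector. Let $D$ be a compact domain with $C^3$ boundary. We write $d(r)$ for the distance from $r$ to the slice of $D$ by the horizontal plane through $r$, with $d=\infty$ if the slice is empty. A nearest point of this slice is denoted by $b_r$. A motion is *safe* if $d\ge d_{\rm safe}$ throughout, where $0<d_{\rm safe}<d_0$.

Let $h_-<h_+$ and $\Delta>0$. Let $\hat B$ be a connected component of the part of $\partial D$ in the layer $h_--\Delta\le h\le h_++\Delta$. The surface to be scanned is $B=\hat B\cap\{h_-\le h\le h_+\}$.

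**Definition 2.1.** Let $\varepsilon>0$ and $\delta\ge0$. A point $b\in B$ is *covered* at time $t$ if $|d[r(t)]-d_0|\le\delta$ and $\|b-b_{r(t)}\|\le\varepsilon$. A safe motion that covers all of $B$ is an *$(\varepsilon,\delta)$-scan*. A *pass* is a closed time interval, possibly a single instant, on which $|d-d_0|\le\delta$. Its *track* is the set traced by $b_r$.

This combines the preciseness of [1, Def. 4.1] with the distance tolerance of [1, Def. 4.2]. Between passes, the robot may leave the distance $d_0$ and the altitude range. Our lower bounds therefore also hold under the stricter requirements of [1].

Let $\mathcal T(\varepsilon,\delta)$ be the infimum of the durations of $(\varepsilon,\delta)$-scans, with the initial state left free. Let $\mathcal T_\eta(\varepsilon,\delta)$ be the same infimum under the constraint $|\dot h|\le\eta$. Let $\mathcal P(\varepsilon,\delta)$ be the least number of passes of a safe motion that together cover $B$. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon,\delta,\eta$.

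## 3 Assumptions, Notations, and Necessary Conditions for a Fast Scan

At a point $b\in\hat B$, we use the following notations.

- $N$: the inner unit normal to $\partial D$;
- $\theta$: the angle between $N$ and $\vec h$;
- $n=(N-\vec h\cos\theta)/\sin\theta$: the inner unit normal to the horizontal slice;
- $T_0=n\times\vec h$ and $T_\perp=N\times T_0$: an orthonormal basis of the tangent plane;
- $\partial_V$: the derivative in direction $V$;
- $\mathbf{II}[V;V']=-\langle\partial_VN;V'\rangle$: the second fundamental form;
- $\Phi(b)=b-d_0n$: the ideal viewpoint for $b$;
- $S=\Phi(B)$: the equidistant surface.

We impose regularity conditions of the kind used in [1], with no restriction on $R$.

**Assumption 3.1.** *At every $b\in\hat B$, we have $\sin\theta>0$ and $\sin\theta+d_0\mathbf{II}[T_0;T_0]>0$. Moreover, $b$ is the only point of $D$ horizontally nearest to $\Phi(b)$.*

This is assumed from now on. Since $n$ is a horizontal unit vector, $\partial_Vn$ is parallel to $T_0$. Differentiating $N=n\sin\theta+\vec h\cos\theta$ then gives $\partial_Vn=-\mathbf{II}[V;T_0]\,T_0/\sin\theta$, as in [1, Lemma 3.2]. So the differential of $\Phi$ takes a tangent vector $V$ to
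$$W=V+d_0\frac{\mathbf{II}[V;T_0]}{\sin\theta}\,T_0. \tag{3.1}$$
This map is an automorphism of the tangent plane. Hence $N$ is also normal to $S$ at $\Phi(b)$, and the normal curvature of $S$ in direction $W$ is $\mathbf{II}[V;W]/\|W\|^2$. Below, $V$ is a unit tangent vector and $W$ is always given by (3.1).

By compactness and the inverse function theorem, $b_r$ is unique in an open neighborhood $U$ of $S$. There $r\mapsto(b_r,d)$ is a $C^2$ diffeomorphism with inverse $(b,s)\mapsto b-sn$. We extend $N,n,T_0,\theta$ to $U$ by evaluating them at $b_r$.

The horizontal slice of $S$ has the signed curvature
$$\varkappa(b)=\frac{\mathbf{II}[T_0;T_0]}{\sin\theta+d_0\mathbf{II}[T_0;T_0]}.$$
The two critical radii are defined by
$$\frac1{R_h}=\max_{b\in B}|\varkappa(b)|,\qquad \frac1{R_*}=\max_{b\in B}\ \min_{V}\frac{|\mathbf{II}[V;W]|}{\|W\|^2}. \tag{3.2}$$
The condition of [1, Lemma 3.1] is exactly $R\le R_h$. For $V=T_0$, the last ratio equals $|\varkappa|\sin\theta$, so $R_h\le R_*\le\infty$.

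We also introduce the *curvature excess* and its integral with respect to area:
$$e(b,V)=\frac{|\mathbf{II}[V;W]|-\|W\|^2/R}{\sin\theta},\qquad a(b)=\min_Ve(b,V),\qquad J=\int_B\sqrt{[a]_+}\;db,$$
where $[a]_+=\max\{a,0\}$. The function $a$ is continuous. It is negative on all of $B$ if $R<R_*$, whereas $J>0$ if $R>R_*$.

**Theorem 3.1.** *Under Assumption 3.1, the following claims hold for all small enough $\varepsilon>0$ and $\delta,\eta\ge0$.*

**i)** *For every $R$, we have $\mathcal T(\varepsilon,\delta)\ge c/\varepsilon$.*

**ii)** *If $R>R_*$, then*
$$\mathcal T(\varepsilon,\delta)\ge \frac{c}{\varepsilon(\varepsilon+\sqrt\delta)}.$$
*Moreover, $B$ has a part of positive area such that the durations of the passes covering any of its points tend uniformly to zero as $\varepsilon,\delta\to0$.*

**iii)** *If $R>R_h$, then*
$$\mathcal T_\eta(\varepsilon,\delta)\ge \frac{c}{\varepsilon(\varepsilon+\sqrt\delta+\eta)}.$$

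By ii), no law that keeps $d$ close to $d_0$ can perform a fine scan when $R>R_*$. We need three lemmas. A state $(\Phi(b),W/\|W\|)$ is called a *tangency over $b$*.

**Lemma 3.1.** *In $U$, we have $\nabla d=-N/\sin\theta$. At a tangency over $b$,*
$$\frac{db_r}{dt}=\frac V{\|W\|},\qquad \ddot d=\frac1{\sin\theta}\left(\frac{\mathbf{II}[V;W]}{\|W\|^2}-\langle N;u\rangle\right).$$
*If $a(b)>0$, then $|\ddot d|\ge a(b)/\|W\|^2$, and the sign of $\ddot d$ is the same for all admissible $u$.*

**Proof:** Formula (3.1), with $d$ in place of $d_0$, shows that $N$ is normal to the level surfaces of $d$. Since $\partial_nd=-1$ and $\langle N;n\rangle=\sin\theta$, the gradient is as stated. The formula for $db_r/dt$ also follows from (3.1). Differentiating the gradient along $W$ and using $\langle N;W\rangle=0$, we get $\nabla^2d[W;W]=\mathbf{II}[V;W]/\sin\theta$. Finally, $\ddot d=\nabla^2d[\imath;\imath]+\langle\nabla d;u\rangle$ and $\|u\|\le1/R$. $\square$

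**Lemma 3.2.** *Let $z$ have a Lipschitz derivative on a compact interval, and let $\ddot z\ge m>0$ almost everywhere. Then $\{|z|\le\delta\}$ is a union of at most two intervals of total length at most $4\sqrt{\delta/m}$.*

**Proof:** Split the interval at the minimum of $z$. On the increasing side, the set is empty or an interval $[t_1,t_2]$. If $t_1<t_2$, then $\dot z(t_1)\ge0$, and so $2\delta\ge z(t_2)-z(t_1)\ge m(t_2-t_1)^2/2$. The other side is symmetric. $\square$

Let $K\subset B$ be a nonempty compact set on which $a>0$. Let $\tau_K$ be the infimum of the positive times between two tangencies over $K$, taken over all motions, safe or not.

**Lemma 3.3.** *We have $\tau_K>0$. Fix $\tau\in(0,\tau_K)$, and let $M$ be the part of $K$ covered by a motion of duration at most $\tau$. As $\varepsilon,\delta\to0$, uniformly over such motions,*
$$\int_M\sqrt a\;db\le C\varepsilon(\varepsilon+\sqrt\delta), \tag{3.3}$$
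$$\int_M\sqrt a\;db\le(8+o(1))\,\varepsilon\sqrt\delta\qquad\text{if }\varepsilon^2/\delta\to0. \tag{3.4}$$
*For small $\varepsilon,\delta$, any pass that covers a point of $K$ lasts less than $\tau$.*

**Proof:** The tangencies over $K$ form a compact set, and the state moves with bounded speed. By Lemma 3.1 and continuity, there is $t_0>0$ such that $\ddot d$ keeps a strict sign within time $t_0$ of any such tangency. During that time, $d=d_0$ only at the tangency itself. Hence $\tau_K\ge t_0$.

If (3.3) or (3.4) failed, it would fail along a sequence $\varepsilon_j,\delta_j\to0$ with motions $r_j$ on $[0,\tau]$, and along all its subsequences. So it suffices to prove the bounds for some subsequence of any such sequence. By the Arzelà–Ascoli theorem, we may assume that $r_j$ converges in $C^1$ to a motion $r$.

Let $Z=\{t:r(t)\in\Phi(K)\}$. At an instant of $Z$, either $\dot d\ne0$ or there is a tangency. In both cases the instant is isolated in $Z$, so the compact set $Z$ is finite. It contains at most one tangency, since $\tau<\tau_K$. Fix $\sigma\in(0,1)$ and surround each instant of $Z$ by a short interval. For large $j$, the motion $r_j$ covers points of $K$ only within these intervals.

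We use the classical fact that the $\varepsilon$-neighborhood of a planar arc of length $l$ has area at most $2\varepsilon l+\pi\varepsilon^2$. Project a small patch of $\hat B$ orthogonally onto a tangent plane. This does not increase distances, and it shrinks areas by a factor of at most $1+\sigma$. So a track of length $l$ in the patch covers an area of at most
$$(1+\sigma)(2\varepsilon l+\pi\varepsilon^2). \tag{3.5}$$

Near an instant with $\dot d\ne0$, we have $|\dot d|\ge c$ along $r_j$ for large $j$. The corresponding interval contains at most one maximal pass, whose track has length $O(\delta_j)$.

Near a tangency over $b$, Lemma 3.1 gives, for a short enough interval, large $j$ and a fixed sign,
$$\pm\ddot d\ge(1-\sigma)\frac{a(b)}{\|W\|^2},\qquad \Big\|\frac{db_r}{dt}\Big\|\le\frac{1+\sigma}{\|W\|}.$$
By Lemma 3.2, there are at most two maximal passes. Their tracks have total length at most $4(1+\sigma)(1-\sigma)^{-1/2}\sqrt{\delta_j/a(b)}$. We may also assume that $\sqrt a\le(1+\sigma)\sqrt{a(b)}$ at the points they cover. Now (3.5) yields
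$$\int_M\sqrt a\;db\le\frac{8(1+\sigma)^3}{\sqrt{1-\sigma}}\,\varepsilon_j\sqrt{\delta_j}+O(\varepsilon_j^2+\varepsilon_j\delta_j).$$
Since $\sigma$ is arbitrary, both bounds follow.

If the last claim were false, each $r_j$ could be chosen to be a single pass that covers a point of $K$. Then $Z\ne\emptyset$, and $d\equiv d_0$ along $r$ near an instant of $Z$. This was excluded at the start of the proof. $\square$

**Proof of Theorem 3.1.** i) Points of $B$ are covered only from a compact neighborhood of $S$ in $U$, where $b_r$ is Lipschitz. So a time interval of length $\varepsilon$ covers an area $O(\varepsilon^2)$.

ii) Take a compact set $K$ of positive area on which $a>0$. Cut the scan into pieces of duration at most $\tau$ and apply (3.3) to each. The second assertion is the last claim of Lemma 3.3, since $\tau$ may be arbitrarily small.

iii) Choose $m>0$ so that $K=\{b\in B:|\varkappa|\ge 1/R+2m\}$ has positive area. It suffices to show that in unit time, a motion with $|\dot h|\le\eta$ covers an area $O(\varepsilon(\varepsilon+\sqrt\delta+\eta))$ of $K$. We repeat the subsequence argument of Lemma 3.3, now with $\eta_j\to0$ as well. The limit motion is horizontal, so its tangencies have $\imath=\pm T_0$.

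Put $g=-\langle\imath;n\rangle$. By Lemma 3.1, $\dot d=g-\dot h\cot\theta$, so $|\dot d-g|\le C_1\eta$ near $S$ for some constant $C_1$. At a horizontal tangency over $K$,
$$\dot g=-\langle\imath;\partial_\imath n\rangle-\langle u;n\rangle=\varkappa-\langle u;n\rangle .$$
Hence $\dot g$ has a fixed sign and $|\dot g|\ge m$ at all nearby states, for all admissible controls. Along the limit motion $\dot d=g$, so $Z$ is again finite. Its instants with $\dot d\ne0$ are treated as before.

Consider $r_j$ on a short interval around a tangency of the limit. The set where $|g|\le C_1\eta_j+\sqrt{\delta_j}$ is an interval of length $O(\eta_j+\sqrt{\delta_j})$. On each of the at most two remaining intervals, $\dot d$ keeps its sign and $|\dot d|>\sqrt{\delta_j}$. Each of them thus contains at most one maximal pass, of duration at most $2\sqrt{\delta_j}$. Applying (3.5) to these three arcs gives the required bound. $\square$

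## 4 Sharpness of the Bounds for Scans Planned from a Map

Upper bounds require room to turn. Call a motion *free* if $d>d_{\rm safe}$ along it and $\operatorname{ess\,sup}\|u\|<1/R$.

**Assumption 4.1.** *For each $b\in B$, one can choose $V$ with $e(b,V)<0$ or $e(b,V)=a(b)$ so that the corresponding tangencies $q(b)$ have the following property. For any $b,b'\in B$, possibly equal, a free motion of positive duration leads from $q(b)$ to $q(b')$.*

This holds for every $R$ if $D$ is convex. Indeed, $D$ then lies in the half-space $\langle x-b;N\rangle\ge0$, so $d\ge d_0$ on the whole plane tangent to $S$ at $\Phi(b)$. The robot can leave along one tangent line, turn far from $D$, and return along the other. For $b=b'$, it can instead fly a circle of any radius greater than $R$ in that plane.

**Theorem 4.1.** *Let Assumptions 3.1 and 4.1 hold, and let $\varepsilon,\delta$ be small enough.*

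**i)** *If $R<R_*$, then $\mathcal T(\varepsilon,\delta)\le\mathcal T(\varepsilon,0)\le C/\varepsilon$.*

**ii)** *In any case, $\mathcal T(\varepsilon,\delta)\le C/[\varepsilon(\varepsilon+\sqrt\delta)]$.*

**iii)** *As $\delta\to0$ and $\varepsilon^2/\delta\to0$,*
$$\varepsilon\sqrt\delta\;\mathcal P(\varepsilon,\delta)\to J/8 .$$

**iv)** *If $D$ is convex, then in the same limit,*
$$\limsup\,\varepsilon\sqrt\delta\;\mathcal T(\varepsilon,\delta)\le\frac{\pi RJ}4.$$
*Suppose in addition that for some $R_1<R/\sqrt2$ and every $p\in S$, the surface $S$ lies in the closed ball of radius $R_1$ centered at $p+R_1N$. Then*
$$\liminf\,\varepsilon\sqrt\delta\;\mathcal T(\varepsilon,\delta)\ge\Big(1-\frac1\pi\arcsin\frac{R_1}R\Big)\frac{\pi RJ}4 .$$

The two constants in iv) agree up to a factor that tends to 1 as $R\to\infty$. The proof rests on two constructions.

**Lemma 4.1.** *Let a free motion of duration $L>0$ lead from $q$ to $q'$, and let $\sigma>0$. Then any state close enough to $q$ is joined to any state close enough to $q'$ by a free motion of duration at most $L+\sigma$. All these motions lie in one compact subset of $\{d>d_{\rm safe}\}$.*

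**Proof:** The set $\{d>d_{\rm safe}\}$ is open, since its complement is the sum of $D$ and a closed horizontal disk. Add to $r(t)$ the cubic polynomial $\Pi(t)$ that corrects the positions and velocities at both ends. Its $C^2$ norm tends to zero with the corrections. The new curve has length close to $L$, and its curvature is at most $\|\ddot r+\ddot\Pi\|/\|\dot r+\dot\Pi\|^2$, which stays uniformly below $1/R$. It remains to parametrize it by arclength. $\square$

**Lemma 4.2.** *Let $b_0\in B$ and $0<\sigma<\min_{b,V}\|W\|^2/R$. Put $\alpha=0$ if $a(b_0)<0$, and $\alpha=a(b_0)+\sigma$ otherwise. There are a sign $\varsigma$ and a chart $b(x,y)$ of $\hat B$, centered at $b_0$ and isometric at the origin, with the following property. Consider the curves*
$$Q(x)=b(x,y_0)-[d_0+z(x)]\,n[b(x,y_0)], \tag{4.1}$$
*where $z\equiv0$ if $\alpha=0$, and otherwise*
$$z(x)=\varsigma\big[\tfrac12\alpha(x-x_0)^2-\delta\big],\qquad |x-x_0|\le2\sqrt{\delta/\alpha}.$$
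*If $|x|,|y_0|,\delta$ are small enough, these curves have curvature below $1/R$, and their states are as close to $q(b_0)$ as desired.*

Since $|z|\le\delta$, such a curve is the path of a pass whose track lies on the coordinate line $y=y_0$.

**Proof:** Take $V$ from Assumption 4.1, and let $\varsigma$ be the sign of $\mathbf{II}[V;W]$ (either sign if this vanishes). In both cases,
$$\big|\mathbf{II}[V;W]-\varsigma\alpha\sin\theta\big|<\|W\|^2/R. \tag{4.2}$$
For $\alpha=0$, this says that $e(b_0,V)<0$. For $\alpha>0$, the left side equals $\|W\|^2/R-\sigma\sin\theta$.

Choose a $C^3$ chart that is isometric at the origin and has $b_x=V$ there, and put $p=\Phi\circ b$. At the origin, $p_x=W$ and $\langle p_{xx};N\rangle=\mathbf{II}[V;W]$. A substitution $(x,y)\mapsto(x+c_1x^2,\,y+c_2x^2)$ adds an arbitrary tangent vector to $p_{xx}$ at the origin and keeps the first derivatives there. So we can arrange that
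$$p_{xx}-\varsigma\alpha n=(\mathbf{II}[V;W]-\varsigma\alpha\sin\theta)N$$
at the origin. As $x,y_0,\delta\to0$, both $z$ and $z'$ vanish. Hence $Q'\to W$, and $Q''$ tends to the displayed vector. The curvature is at most $\|Q''\|/\|Q'\|^2$, and (4.2) completes the proof. $\square$

**Proof of Theorem 4.1.** Fix a small $\sigma>0$. For each $b_0\in B$, fix a free loop at $q(b_0)$, of duration $L(b_0)$. In the chart of Lemma 4.2, take a closed square centered at the origin. Make it so small that, for small $\delta$, the following hold on a slightly larger square:

- the curves (4.1) have curvature below $1/R$;
- any two of their states are joined by a safe motion of duration at most $L(b_0)+\sigma$, by Lemma 4.1;
- the chart distorts lengths by a factor of at most $1+\sigma$;
- $\alpha\le[a]_++2\sigma$.

Finitely many of these squares cover $B$ with their interiors. From each square, remove the interiors of the earlier ones and intersect the rest with $B$. This splits $B$ into compact pieces $B_i$ whose overlaps have zero area. Let $|B_i|$ be their areas, and let $\alpha_i,L_i$ be the associated numbers. We scan the pieces in turn. By Assumption 4.1, the transfers between them take a total time $O(1)$.

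If $\alpha_i=0$, then $O(1/\varepsilon)$ passes along the lines $y=\rm const$ cover $B_i$, with $d\equiv d_0$ on each. Every pass, together with the link to the next one, takes time $O(1)$. When $R<R_*$, all pieces are of this kind, which proves i).

If $\alpha_i>0$ and $\delta>0$, tile the coordinate plane by rectangles with sides $4\sqrt{\delta/\alpha_i}$ and $2\varepsilon/(1+\sigma)$. The pass (4.1) along the midline of a rectangle covers the part of $B$ in it. The rectangles that meet $B_i$ lie in a shrinking neighborhood of this compact set, so their number is at most
$$\frac{(1+\sigma)^3\sqrt{\alpha_i}\,\big(|B_i|+o(1)\big)}{8\varepsilon\sqrt\delta}. \tag{4.3}$$
Each takes a time of at most $L_i+\sigma+O(\sqrt\delta)$. This proves ii) for $\delta\ge\varepsilon^2$. For $\delta<\varepsilon^2$, use instead $O(\varepsilon^{-2})$ instantaneous passes through the states $(p,p_x/\|p_x\|)$ at the nodes of a grid with step $\varepsilon/2$.

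Summing (4.3) and letting $\sigma\to0$ gives the upper bound in iii). For the lower bound, take a compact $K\subset\{b\in B:a>0\}$. By Lemma 3.3, a pass that covers a point of $K$ is shorter than $\tau$, so it obeys (3.4). Hence $\liminf\varepsilon\sqrt\delta\,\mathcal P\ge\frac18\int_K\sqrt a\,db$. It remains to let $K$ exhaust the set where $a>0$.

If $D$ is convex, we may take $L_i=2\pi R+\sigma$, which gives the first claim of iv). The additional hypothesis means that
$$\langle p'-p;N\rangle\ge\frac{\|p'-p\|^2}{2R_1}\qquad\text{for all }p,p'\in S, \tag{4.4}$$
where $N$ is taken at $p$. So all normal curvatures of $S$ are at least $1/R_1$, and $a>0$ on $B$.

Suppose that a motion is tangent to $S$ at $p$ at time 0 and reaches $p'\in S$ at a time $t\in(0,2\pi R)$. The heading turns at a rate of at most $1/R$. Projecting onto $\imath(t/2)$ gives the classical chord estimate
$$\|p'-p\|\ge\int_0^t\cos\frac{s-t/2}R\,ds=2R\sin\frac t{2R}.$$
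If $t\le\pi R/2$, then
$$\langle p'-p;N\rangle\le\int_0^t\sin\frac sR\,ds=2R\sin^2\frac t{2R}\le\frac{\|p'-p\|^2}{2R},$$
which contradicts (4.4). So $t>\pi R/2$. Since $\|p'-p\|\le2R_1$, we also have $\sin(t/2R)\le R_1/R<1/\sqrt2$. Therefore
$$\tau_B\ge2\pi R-2R\arcsin(R_1/R).$$
Cutting a scan into pieces of duration $\tau<\tau_B$ and applying (3.4) yields $\liminf\varepsilon\sqrt\delta\,\mathcal T\ge\tau J/8$. Letting $\tau\to\tau_B$ completes the proof. $\square$

For a convex body, the map can be acquired at no cost in the order of the time.

**Proposition 4.1.** *Let $D$ be convex, $R<R_*$ and $\delta\ge\varepsilon^2$. Suppose that the robot starts far from a known ball containing $D$, senses only $\vec h$, $h$ and $d$, and has unlimited memory and computing power. Then a strategy with one small enough tuning parameter $\lambda>0$ performs an $(\varepsilon,\delta)$-scan in time $O(1/\varepsilon)$ as $\varepsilon\to0$.*

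**Proof:** The robot finds its position by integrating (2.1). It flies a horizontal circle around the ball at every altitude of a grid with step $\lambda\varepsilon$ that spans the ball. This takes time $O(1/\varepsilon)$. Along a circle, $\dot d=-\langle\imath;n\rangle$ determines the inward vector $n$, and the points $r+dn$ trace the boundary of the slice.

Let $\mathscr D$ be the family of compact convex subsets of the ball that have the recorded slices. For any member, the support function of the slice in a fixed direction is concave in $h$. On a grid cell, it lies between its chord and the extension of an adjacent chord. So it is determined up to a second difference of the recorded values. Near $[h_-,h_+]$, these differences are $O(\lambda^2\varepsilon^2)$, because balls of a fixed radius touch $\hat B$ from inside $D$ and $\sin\theta$ is bounded away from zero.

At these altitudes, the slices of any member, and their boundaries, are thus within Hausdorff distance $\nu=O(\lambda^2\varepsilon^2)$ of those of $D$. Near $S$, this changes $d$ by at most $\nu$. It changes $b_r$ by $O(\sqrt\nu)$, by the usual estimate for projections onto convex sets.

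Furthermore, all members lie in any given neighborhood of $D$ if $\varepsilon$ is small. Indeed, they all contain a fixed interior ball of $D$. A member that reaches outside the neighborhood would, by convexity, contain a ball of fixed radius disjoint from $D$. That ball would meet a grid plane, contrary to the record.

By Lemma 4.1, the $(\varepsilon/2,0)$-scans from Theorem 4.1 i) lie in a fixed compact subset of $\{d>d_{\rm safe}\}$. They can be reached from afar in time $O(1)$. For small $\lambda$ and $\varepsilon$, such a motion is therefore an $(\varepsilon,\delta)$-scan for every member of $\mathscr D$. The robot selects a motion with this last property whose duration is within one unit of the infimum. $\square$

## 5 A Reactive Law for an Arbitrary Turning Radius and its Convergence

The law alternates between two controls: a *turn* $u=\imath\times\vec h/R$ and *straight flight* $u=0$. Both preserve the vertical speed $\dot h=\eta$. The following cycle is repeated.

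1. Turn until $\dot d\le-1/2$.
2. Turn until $\dot d\ge0$. Store $s=1$ if $d>d_0$ at this instant, and $s=-1$ otherwise.
3. Fly straight for time $\ell$.
4. Turn for time $(2+s)\pi R/2$.
5. Fly straight for time $\mu$.

The robot thus loops beside the body and grazes $S$ once per loop. Step 3 shifts the loop along the surface, and step 5 corrects its distance. The parameters depend on one tuning constant $\lambda>0$:
$$\ell=\lambda\sqrt\delta,\qquad \mu=\delta/4,\qquad \eta=\lambda^2\varepsilon\sqrt\delta. \tag{5.1}$$

**Theorem 5.1.** *Let Assumption 3.1 hold, and let the slices of $D$ at all altitudes in $[h_--\Delta,h_++\Delta]$ be convex. Let $R>0$ and $d_1\ge d_0+2R$ be arbitrary. For every small enough $\lambda$, there is $\delta_0>0$ such that the following holds whenever $0<\varepsilon^2\le\delta\le\delta_0$.*

*Start the law in any state with $h=h_--\Delta/2$, $\dot h=\eta$ and $d_0+2R\le d\le d_1$, and stop it when $h=h_++\Delta/2$. Then the motion is an $(\varepsilon,\delta)$-scan, and its duration is*
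$$\frac{h_+-h_-+\Delta}{\lambda^2\,\varepsilon\sqrt\delta}.$$

By Theorem 3.1, this order is optimal among all scans if $R>R_*$. If $R>R_h$, it is optimal among scans with $|\dot h|\le\sqrt\delta$.

In the proof, the constants do not depend on $\lambda$ either. Since the slices are convex, $d$, $b_r$, $n$ and $T_0$ are $C^2$ functions of $r$ in the whole open layer outside $D$. The last three are constant along the outward horizontal normal rays. The horizontal Hessian of $d$ has eigenvalues in $[0,1/d]$.

The *center* $o=r+R\,\imath\times\vec h$ lies at the robot's altitude, at the distance $R'=R\sqrt{1-\eta^2}$ from it. By (2.1), $\dot o=\eta\vec h$ during a turn, and $\dot o=\imath$ during straight flight. Put $E=d(o)-R'-d_0$, so that the turning disk is at the distance $d_0+E$ from the slice.

**Lemma 5.1.** *Let step 1 begin with $-d_0/2\le E\le d_1$, at an altitude in the range of Theorem 5.1. If $\eta$ is small, steps 1 and 2 end within time $6\pi R$. At the end of step 2,*
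$$\dot d=0,\qquad r=o+R'n(o)+O(\eta),\qquad \imath=T_0(o)+O(\eta).$$

**Proof:** At a frozen altitude, the extreme values of $d$ on the turning circle are attained at opposite points and differ by $2R'$. So any turn of duration $3\pi R$ includes a half-circle along which $d$ falls by $2R-O(\eta)$. It also includes one along which $d$ rises by as much. Since $2/\pi>1/2$, each of the two steps ends within time $3\pi R$.

At the end of step 2, $\dot d$ reaches zero from below. Thus $\langle\imath;n(r)\rangle=O(\eta)$, and so $r-o=\pm R'n(r)+O(\eta)$.

Suppose that the sign is minus. The segment of length $2R'$ from $r$ in direction $n(r)$ then stays within $O(\eta)$ of the turning disk, so it misses $D$. Hence $d(r)\ge2R'$. Also $u=n(r)/R+O(\eta)$, and so
$$\ddot d\le\frac1{2R}-\frac1R+O(\eta)<0.$$
This is impossible when $\dot d$ reaches zero from below.

Hence the sign is plus, and $o$ is within $O(\eta)$ of the normal ray through $r$. This gives $n(o)=n(r)+O(\eta)$ and the formula for $r$. The formula for $\imath$ follows from $\imath\times\vec h=(o-r)/R$ and $T_0\times\vec h=-n$. $\square$

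As in [1, Sec. 4], the flow of $-T_\perp/\sin\theta$ provides a $C^2$ coordinate $\varphi:\hat B\to\mathbb R/\mathbb Z$. The map $(\varphi,h)$ is a diffeomorphism of $\hat B$ onto a cylinder, and $\partial_{T_0}\varphi>0$. We extend it by $\varphi(r)=\varphi(b_r)$. By (3.1) with $d$ in place of $d_0$, we have $\partial_{T_0}\varphi\ge c$ at bounded distances from $D$.

**Proof of Theorem 5.1.** Let $t_0<t_1<\dots$ be the instants at which step 2 ends, and let $o_k,E_k,s_k$ be the values at $t_k$. Step 4 turns the heading from $T_0+O(\eta)$ to $s_kn+O(\eta)$. So as long as Lemma 5.1 applies, a cycle takes time $O(1)$, and
$$o_{k+1}=o_k+\ell\,T_0(o_k)+s_k\mu\,n(o_k)+O(\eta), \tag{5.2}$$
$$E_{k+1}=E_k-s_k\mu+O(\ell^2+\mu^2+\eta),\qquad d(t_k)-d_0=E_k+O(\eta). \tag{5.3}$$
By (5.1), $\eta\le\ell^2=\lambda^2\delta$. We choose $\lambda$, and then $\delta_0$, so small that both remainders in (5.3) are at most $\mu/4$ in absolute value.

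*Safety and convergence.* Whenever $|E_k|>\mu/4$, the bit $s_k$ is the sign of $E_k$. Therefore
$$|E_{k+1}|\le\max\{|E_k|-3\mu/4,\ 3\mu/2\},\qquad |E_{k+1}-E_k|\le5\mu/4. \tag{5.4}$$
Initially $0\le E\le d_1-d_0$, and $E_0$ differs from this value by $O(\eta)$. By (5.4), $-3\mu/2\le E_k\le d_1-d_0+O(\delta)$. Within a cycle, the center moves by $O(\sqrt\delta)$. So by induction Lemma 5.1 applies to every cycle, and $d\ge d_0-O(\sqrt\delta)>d_{\rm safe}$ at all times.

After $O(1/\delta)$ cycles, (5.4) gives $|E_k|\le3\mu/2$, and so $|d(t_k)-d_0|\le\delta/2$. The altitude gained meanwhile is $O(\eta/\delta)=O(\lambda^2)$. For small $\lambda$, this transient ends below $h_-$. From now on, we consider only later cycles.

*Coverage.* Since $\dot d(t_k)=0$ and $|\ddot d|\le C$, the interval $[t_k,t_k+c\sqrt\delta]$ is a pass. On it, $\imath=T_0(r)+O(\sqrt\delta)$, so $\varphi$ increases by at least $c\sqrt\delta$.

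Put $\varphi_k=\varphi[r(t_k)]$. By Lemma 5.1, $\varphi_k=\varphi(o_k)+O(\eta)$. If $\sqrt{\delta_0}$ is small compared with $\lambda$, then (5.2) gives
$$\varphi_{k+1}-\varphi_k=\ell\,\partial_{T_0}\varphi(o_k)+O(\delta)\in[c\ell,C\ell].$$
For small $\lambda$, the $k$th pass therefore sweeps all of $[\varphi_k,\varphi_{k+1}]$. So any $\lceil 1/(c\ell)\rceil$ consecutive passes sweep the whole circle $\mathbb R/\mathbb Z$. Meanwhile, the altitude grows by $O(\eta/\ell)=O(\lambda\varepsilon)$.

Thus for every $b\in B$, some track has a point with the same $\varphi$ and with an altitude within $O(\lambda\varepsilon)$ of $h(b)$. For small $\lambda$, that point is within $\varepsilon$ of $b$. The duration follows from $\dot h\equiv\eta$. $\square$

The only entry of the table in Section 1 still to be justified is the upper bound for slow scans with $R<R_h$. It is attained by a spiral, as in [1]. Take the curve on $S$ along which $h$ grows uniformly in $\varphi$, by $\lambda\varepsilon$ per revolution. As $\varepsilon\to0$, its curvature tends uniformly to $|\varkappa|\le1/R_h<1/R$. For small $\lambda$, it covers $B$ in time $O(1/\varepsilon)$ with $|\dot h|\le\varepsilon\le\sqrt\delta$.

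## 6 Illustrative Examples: Outer Scans of Surfaces of Revolution

Let $B$ be a surface of revolution about a vertical axis, with radius $\rho(h)$ at altitude $h$. Put $\beta=\arctan\rho'$, and let $k=-\rho''\cos^3\beta$ be the curvature of the meridian. Then, as in [1, Sec. 6],
$$\sin\theta=\cos\beta,\qquad \mathbf{II}[T_0;T_0]=\frac{\cos\beta}\rho,\qquad \mathbf{II}[T_0;T_\perp]=0,\qquad \mathbf{II}[T_\perp;T_\perp]=k.$$
The principal curvatures of $S$ are $\cos\beta/(\rho+d_0)$ and $k$. With $\inf\emptyset=\infty$, (3.2) becomes
$$R_h=\min_h(\rho+d_0),\qquad R_*=\inf_{h:\,k(h)>0}\ \max\Big\{\frac{\rho+d_0}{\cos\beta},\ \frac1k\Big\}.$$

### 6.1 Poles, Cones and Barrels

If $B$ is a cylindrical or conical part of a convex body, then $R_*=\infty$. A robot with any turning radius scans it in time of order $1/\varepsilon$ by flying along the generatrices. Once $R>\min(\rho+d_0)$, however, a scan with $|\dot h|\le\sqrt\delta$ and $\delta\ge\varepsilon^2$ takes longer by a factor of order at least $1/\sqrt\delta$.

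For the barrel $\rho=\rho_0-h^2/(2L)$, $|h|\le H$, with $L\ge\rho_0+d_0$, we have
$$R_*=L,\qquad R_h=\rho_0+d_0-\frac{H^2}{2L}.$$
So on strictly convex surfaces, the ratio $R_*/R_h$ can be arbitrarily large. It can also be arbitrarily close to 1, as is seen by taking $L=\rho_0+d_0$ and $H\to0$.

### 6.2 A Spherical Tank

Let $D$ be a ball of radius $\rho_0$, and let $B$ be the belt $|\beta|\le\bar\beta<\pi/2$. Then $R_h=\rho_0\cos\bar\beta+d_0$ and $R_*=\rho_0+d_0$. With $w=1+d_0/(\rho_0\cos\beta)$,
$$a=\frac1{\cos\beta}\min\Big\{\frac w{\rho_0}-\frac{w^2}R,\ \frac1{\rho_0}-\frac1R\Big\}.$$
The first term corresponds to the parallels and the second to the meridians. Where $a>0$, the asymptotically optimal passes of Section 4 follow the parallels if $R<2\rho_0+d_0/\cos\beta$. They follow the meridians if the opposite inequality holds. In particular, for $R\ge2\rho_0+d_0/\cos\bar\beta$, Theorem 4.1 gives
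$$\mathcal P(\varepsilon,\delta)\sim\frac{\pi\rho_0^2}{2\varepsilon\sqrt\delta}\,\sqrt{\frac1{\rho_0}-\frac1R}\;\int_0^{\bar\beta}\sqrt{\cos\beta}\;d\beta\qquad(\delta\to0,\ \varepsilon^2/\delta\to0).$$
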